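\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\LPG}{\mathsf{LPG}}
\newcommand{\Sp}{\mathcal{S}_{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{On the Recovery of Single Index Models by SGD: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Single-index models $y=\phi(x\cdot\theta^*)$ are a basic test of whether gradient methods can find a hidden direction in high dimension. Bruna, Pillaud-Vivien and Zweig showed that online Stochastic Gradient Descent (SGD) finds $\theta^*$ at the Gaussian rate whenever the population loss satisfies a local growth condition. We give a one-page proof of their weak recovery theorem, with the same initialization, step-sizes, running times and failure probability. The proof never expands the projection onto the sphere. It uses only second moments, through one application each of the inequalities of Markov and Kolmogorov. We also give short proofs of strong recovery and of the growth condition for spherically symmetric data.
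\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A gradient method started at random in dimension $d$ has correlation of order $1/\sqrt d$ with any fixed direction. To learn a single-index model $y=\phi(x\cdot\theta^*)$, it must amplify this correlation using gradients that are mostly noise. For Gaussian inputs the cost is governed by the \emph{information exponent} $s$ of $\phi$ \cite{DH,BGJ}: up to logarithms, online SGD on the sphere uses $d^{\max(s-1,1)}$ samples. Bruna, Pillaud-Vivien and Zweig \cite{BPZ} extended the upper bound to general inputs. Their main theorem, on weak recovery, needs only moment bounds and a lower bound on the drift towards $\theta^*$, called \emph{local polynomial growth} ($\LPG$).

The technical obstacle is the normalization that follows each gradient step, and earlier work treats it in two ways. The first is to expand it in the step-size and show that the drift beats the resulting errors. This is the route of \cite{BGJ,BPZ} and of \cite{DNGL}; see \cite{JKMS,Bru,DB} for later analyses in this framework. In \cite{BPZ} it produces five terms, each with its own lemma. The gradient is truncated, half of the drift is spent on building a submartingale, and Freedman's inequality is applied with fourth-moment bounds. The Gr\"onwall and Bihari--LaSalle inequalities finish the proof.

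The second way is to work with unnormalized vectors, as is customary for Oja's algorithm \cite{JJKNS}. Braun, Ha Quang and Imaizumi \cite{BQI} follow the norm and the unnormalized correlation of unconstrained SGD on Gaussian data. Closest to us, Young \cite[Eq.~(5)]{You} multiplies the iterates of projected SGD by the product of all past normalizers. He combines this identity with Freedman's inequality to show that the iterates stay delocalized for product measures. His recovery theorems concern $s=1$ and return to a one-step expansion.

In this work we show that the same change of variables proves the theorem of \cite{BPZ} directly, for every $s$. A spherical gradient is orthogonal to the iterate, so the unnormalized norm grows only through Pythagoras' theorem, as in weight normalization \cite{SK}. At the prescribed step-sizes, Markov's inequality then keeps this norm below $2$ for the entire run. A factor $2$ is harmless under polynomial growth, and no discretization error is left to estimate. The complete proof is Appendix~\ref{app:weak}. We know of no equally elementary proof, even for Gaussian data.

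We add short proofs of the two companion results of \cite{BPZ}: (i) strong recovery, and (ii) $\LPG$ for spherically symmetric data. The three proofs are independent and use no result of \cite{BPZ}. The moment assumption and the symmetric theorem of that paper need corrections as printed, which we explain where they arise.

\section{Preliminaries and Problem Setup}

Let $d\ge3$, let $\Sp$ be the unit sphere of $\R^d$, and fix $\theta^*\in\Sp$ and an input law $\nu$. Write $x_\theta=x\cdot\theta$ and $m_\theta=\theta\cdot\theta^*$. The link $\phi$ is known and locally absolutely continuous. As in \cite{BPZ}, the functions $\phi(x_\theta)$ and $\phi'(x_\theta)$ are bounded in $L^4_\nu$ uniformly in $\theta$.

\para{Loss function.}
Set $l(\theta,x)=(\phi(x_\theta)-\phi(x_{\theta^*}))^2$ and $L(\theta)=\E_\nu\, l(\theta,x)$. The spherical gradient of $l$ is
\begin{equation}\label{eq:G}
G(\theta,x)=h\,(x-x_\theta\theta),\qquad h=2\phi'(x_\theta)\big(\phi(x_\theta)-\phi(x_{\theta^*})\big).
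\end{equation}
It is orthogonal to $\theta$. As in \cite{BPZ}, we take it to be an unbiased estimate of $\nabla^{\mathcal S}L(\theta)$.

\para{Stochastic gradient descent.}
Given independent samples $x_0,x_1,\dots$ from $\nu$, an independent uniform point $\theta_0\in\Sp$ and a step-size $\delta>0$, the iterates are
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\frac{\theta_t-\delta g_t}{|\theta_t-\delta g_t|},\qquad g_t=G(\theta_t,x_t).
\end{equation}
We write $m_t=m_{\theta_t}$ and $\tau^+_{1/2}=\inf\{t\ge0:m_t\ge1/2\}$. Expectation given $\theta_0,x_0,\dots,x_{t-1}$ is denoted by $\E_t$.

\para{Loss landscape.}
The landscape enters only through the drift towards the signal,
\[
D(\theta)=-\E_\nu[G(\theta,x)\cdot\theta^*]=-\nabla^{\mathcal S}L(\theta)\cdot\theta^*.
\]

\begin{definition}[Local Polynomial Growth, \cite{BPZ}]
For an integer $s\ge1$ and $a\ge0$, the property $\LPG(s,a)$ holds with constant $C>0$ if
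\[
D(\theta)\ge C(1-m_\theta)(m_\theta-a)^{s-1}\qquad\text{whenever } m_\theta\ge a .
\]
\end{definition}

\section{Stochastic Gradient Descent under \texorpdfstring{$\LPG$}{LPG}}\label{sec:sgd}

\para{Moment growth assumptions.}
Two second moments are enough for the main theorem.

\begin{assumption}[Moment Growth]\label{ass}
For all $\theta\in\Sp$, we have $\E_\nu(G\cdot\theta^*)^2\le K$ and $\E_\nu|G|^2\le Kd$.
\end{assumption}

Since $G\cdot\theta^*=h(x_{\theta^*}-m_\theta x_\theta)$ and $|G|\le|h||x|$, this follows from
\[
\E[x_\theta^2h^2]=O(1),\qquad \E[x_{\theta^*}^2h^2]=O(1),\qquad \E[|x|^2h^2]=O(d).
\]
These are three of the four conditions that \cite{BPZ} imposes on the scalar factor of the gradient. That paper writes the factor as $\phi'(x_\theta)\phi(x_{\theta^*})$, both in its assumption and in its formula for $\nabla l$. For the square loss it must be read as the $h$ of \eqref{eq:G}, since otherwise the theorem is false (Example~\ref{ex:moment}). Our proof of Theorem~\ref{thm:weak} works for any field $G(\theta,x)\perp\theta$. It therefore also covers the correlation loss, for which the printed factor is correct up to sign.

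\para{Tracking the correlation.}
Define $w_0=\theta_0$ and $w_{t+1}=w_t-\delta|w_t|g_t$. By induction, $\theta_t=w_t/|w_t|$ and $w_{t+1}=|w_t|(\theta_t-\delta g_t)$. Since $g_t\perp\theta_t$, we get two exact identities:
\begin{equation}\label{eq:lift}
|w_t|^2=\prod_{k<t}\big(1+\delta^2|g_k|^2\big),\qquad
|w_t|\,m_t=m_0-\delta\sum_{k<t}|w_k|\,g_k\cdot\theta^* .
\end{equation}
The normalization now appears only through the weights $|w_k|$, each of which is known before $x_k$ is drawn.

\para{Weak recovery.}
In the theorems of this section and their proofs, $\KK$ denotes a constant that depends only on $s,b,C,K$ and may change from line to line. The following is the main theorem of \cite{BPZ}.

\begin{theorem}[Weak Recovery]\label{thm:weak}
Suppose that Assumption~\ref{ass} holds, and that $\LPG(s,b/\sqrt d)$ holds with constant $C$ for some $b>0$. Let $0<\eps\le1$. Given $m_0\ge5b/\sqrt d$, with probability at least $1-\KK\eps$ the iterates \eqref{eq:sgd} satisfy
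\[
\tau^+_{1/2}\le
\begin{cases}
\KK\, d/\eps & \text{if } s=1 \text{ and } \delta=\eps/d,\\
\KK\, d\log^2(d)/\eps & \text{if } s=2 \text{ and } \delta=\eps/(d\log d),\\
\KK\, d^{s-1}/\eps & \text{if } s\ge3 \text{ and } \delta=\eps d^{-s/2}.
\end{cases}
\]
\end{theorem}

In all three cases the horizon $T$ satisfies $dT\delta^2=O(\eps)$. This one quantity bounds both the mean of $\log|w_T|^2$ and the variance of the noise in \eqref{eq:lift}, measured on the scale $1/\sqrt d$. The proof rests on this observation.

\para{Strong recovery.}
For the second phase we use the fourth moment of the gradient. The proofs in \cite{BPZ} use the same bound in both phases; it is the remaining condition of their assumption, with $|x|^4h^4$ in place of the printed $|x|^4h^2$.

\begin{theorem}[Strong Recovery]\label{thm:strong}
In the setting of Theorem~\ref{thm:weak}, suppose also that $\E_\nu|G|^4\le Kd^2$ for all $\theta$. At time $\tau^+_{1/2}$, reset the step-size to $\delta=\eps/d$. There is $\eps_*>0$ such that, for $\eps\le\eps_*$, with conditional probability at least $1-\KK\eps$ the iterates reach $1-m_t\le\eps$ within $\KK d\log(1/\eps)/\eps$ further steps.
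\end{theorem}

The threshold $\eps_*$ depends on the model. If $\E_\nu xx^\top\preceq KI$ and $\sup_\theta\|\phi'(x_\theta)\|_{L^4_\nu}\le K$, it depends only on $\phi,s,C,K$, and in particular not on $d$. If the target is relaxed to $1-m_t\le\KK\eps$, one can always take $\eps_*=1/2$.

\section{A typical case of loss landscape with \texorpdfstring{$\LPG$}{LPG}: symmetric data}\label{sec:sym}

\para{Harmonic representation of the loss.}
Let $X=r\xi\sim\nu$, where $\xi$ is uniform on $\Sp$ and independent of $r\ge0$. Let $\eta$ be the law of $X_1$. As in \cite{BPZ}, assume $\phi\in L^2_\eta$, $\phi'\in L^4_\eta$ and $\E r^4<\infty$. Put $f_r(\xi)=\phi(r\xi_1)$, and let $\Pi_j$ project onto spherical harmonics of degree $j$ in $L^2$ of the uniform probability. Define
\[
\beta_j=\E_r\|\Pi_jf_r\|^2,\qquad \alpha_s=\beta_1+\dots+\beta_s,\qquad H=\E[X_2^2\,\phi'(X_1)^2].
\]
By Cauchy--Schwarz, $H\le\|\phi'\|_{L^4_\eta}^2\sqrt{3\E r^4}/d$. The last factor is bounded under the usual scaling $\E r^4=O(d^2)$.

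\para{Local Polynomial Growth.}
In high dimension, mass on the first $s$ harmonics gives growth of order $s$.

\begin{theorem}[$\LPG$ for symmetric data]\label{thm:sym}
If $\alpha_s>0$ and $d\ge(4^sH/\alpha_s)^s$, then
\[
D(\theta)\ge\alpha_s(1-m_\theta)(m_\theta/2)^{s-1}\qquad\text{whenever } m_\theta\ge2\sqrt{s/d}.
\]
In particular, $\LPG(s,2\sqrt{s/d})$ holds with $C=2^{1-s}\alpha_s$.
\end{theorem}

The difficulty is to bound Gegenbauer polynomials from below, uniformly in the degree. In \cite{BPZ} this is done over four ranges of degrees, with estimates on zeros and a contour integral. Lemma~\ref{lem} below replaces that analysis.

The proof in \cite{BPZ} takes $s$ to be the first degree with $\beta_s\ne0$ and aims at the power $s-1$, that is, at $\LPG(s,\cdot)$. Theorem~\ref{thm:sym} gives this and quantifies the standing assumption $d\gg1$. The printed statement instead names the order $s^*-1$, where $s^*$ is the first degree at which $\phi$ correlates with the orthonormal polynomials $q_j$ of $\eta$. Our theorem applies with $s=s^*\ge1$ if $s^*$ is odd or $r$ is constant. In both cases $q_{s^*}(r\xi_1)$ involves only the harmonics $1,\dots,s^*$, so Cauchy--Schwarz gives $\alpha_{s^*}\ge\langle\phi,q_{s^*}\rangle_\eta^2$. In general, growth of order $s^*$ or less with a dimension-free constant can fail (Example~\ref{ex:radial}).

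\section{Conclusion and Perspectives}

On the time scale of weak recovery, all the projections onto the sphere together amount to a bounded factor. Using this fact removes the truncation, the exponential inequality and the higher moments from the analysis. The argument needs $dT\delta^2$ to be small, so it says nothing about larger step-sizes, such as $\delta\asymp1/d$ when $s=2$. We have not revisited the Wasserstein and Stein estimates of \cite{BPZ} for non-symmetric data.

\appendix

\section{Proofs on the SGD dynamics: Section \ref{sec:sgd}}

\subsection{Weak recovery: proof of Theorem \ref{thm:weak}}\label{app:weak}

Put $a=b/\sqrt d$ and fix $\theta_0$ with $m_0\ge5a$. Let
\[
c=\frac{C}{2\cdot4^{s-1}},\qquad J=\{j\ge2:\ 2^ja<1\},\qquad
T=\sum_{j\in J}\left\lceil\frac{(2^ja)^{2-s}}{c\delta}\right\rceil .
\]

\para{The good event.}
Since $\E_k[g_k\cdot\theta^*]=-D(\theta_k)$, the process
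\[
N_t=-\delta\sum_{k<t}\min(|w_k|,2)\,\big(g_k\cdot\theta^*+D(\theta_k)\big)
\]
is a martingale, and $\E N_T^2\le4KT\delta^2$. Let $\mathcal E$ be the event that
\[
\delta^2\sum_{t<T}|g_t|^2\le1\qquad\text{and}\qquad\max_{t\le T}|N_t|\le a .
\]
Markov's inequality and Kolmogorov's inequality $\P(\max_{t\le T}|N_t|>a)\le\E N_T^2/a^2$ give
\begin{equation}\label{eq:fail}
\P(\mathcal E^c)\le K(1+4/b^2)\,dT\delta^2 .
\end{equation}
On $\mathcal E$, for all $t\le T$, the first identity in \eqref{eq:lift} gives $1\le|w_t|\le\sqrt e<2$. The second then reads
\[
|w_t|\,m_t=m_0+N_t+\delta\sum_{k<t}|w_k|D(\theta_k)\ \ge\ z_t:=4a+\delta\sum_{k<t}|w_k|D(\theta_k).
\]

\para{Growth on the good event.}
Suppose that $\mathcal E$ holds and that $m_t<1/2$ for all $t\le T$. Then $z_T<1$. If $t<T$ and $z_t\ge4a$, then $m_t\ge z_t/2$, hence $m_t-a\ge z_t/4$, and $\LPG$ gives
\[
z_{t+1}\ge z_t+\delta\,\frac C2\Big(\frac{z_t}4\Big)^{s-1}=z_t+c\delta z_t^{s-1}.
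\]
As $z_0=4a$, this holds for every $t<T$ by induction. So once $z_t$ has reached $2^ja$, it reaches $2^{j+1}a$ within $\lceil(2^ja)^{2-s}/(c\delta)\rceil$ further steps. Summing over $j\in J$ gives $z_T\ge1$, a contradiction. Hence $\tau^+_{1/2}\le T$ on $\mathcal E$.

\para{The three rates.}
We have $|J|\le\log_2(1/a)$. The sum $\sum_{j\in J}(2^ja)^{2-s}$ is at most $2$ if $s=1$, equals $|J|$ if $s=2$, and is at most $2(4a)^{2-s}$ if $s\ge3$. Set $\Lambda=1$, $\log d$ and $d^{s/2-1}$ in these three cases. The prescribed step-size is then $\delta=\eps/(d\Lambda)$, and
\[
T\le\KK\Lambda/\delta=\KK d\Lambda^2/\eps,\qquad dT\delta^2\le\KK d\Lambda\delta=\KK\eps .
\]
The first bound is the claimed time. The second, with \eqref{eq:fail}, is the claimed probability. \qed

\subsection{Strong recovery: proof of Theorem \ref{thm:strong}}

We use the standard distance recursion for projected SGD \cite{NJLS}, and the familiar fact that the noise vanishes at an interpolating solution \cite{VBS}. By the strong Markov property we may restart time at $\tau^+_{1/2}$. Put $u_t=1-m_t=|\theta_t-\theta^*|^2/2$, so that $u_0\le1/2$. Take $\eps\le1/2$ and let
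\[
c=C\,20^{1-s},\qquad v(u)=\sup_{1-m_\theta\le u}\E_\nu|G(\theta,x)|^2/d\ \le K .
\]
We first prove the result for any target accuracy $\eps'\ge\eps$ such that
\begin{equation}\label{eq:noise}
\eps\,v(u)\le cu\qquad\text{for all } u\ge\eps'.
\end{equation}

\para{Contraction.}
As $|\theta_t-\delta g_t|\ge1$, the normalization in \eqref{eq:sgd} is the projection onto the unit ball, which is $1$-Lipschitz. Therefore
\[
u_{t+1}\le u_t+\delta g_t\cdot\theta^*+\delta^2|g_t|^2/2,\qquad |u_{t+1}-u_t|\le\delta|g_t| .
\]
The setting of Theorem~\ref{thm:weak} forces $b/\sqrt d\le1/5$, so $D(\theta_t)\ge cu_t$ when $u_t\le3/4$. Let $\sigma$ be the first time that $u_t\notin(\eps',3/4]$. For $t<\sigma$, condition \eqref{eq:noise} gives
\begin{equation}\label{eq:contract}
\E_tu_{t+1}\le u_t-c\delta u_t+\delta\eps\,v(u_t)/2\le e^{-c\delta/2}u_t .
\end{equation}
Take $T=\lceil4\log(1/\eps)/(c\delta)\rceil$. Iterating, $\E[u_T\mathbf 1_{\sigma>T}]\le\eps^2$, and so $\P(\sigma>T)\le\eps$.

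\para{Exit on the correct side.}
Let $M_t=\sum_{k<t}\Delta_k$, where $\Delta_k=u_{k+1}-\E_ku_{k+1}$. Then $\E\Delta_k^4\le16K\delta^4d^2$. If $\sigma\le T$ and $u_\sigma>3/4$, then $M_\sigma>1/4$ by \eqref{eq:contract}. Burkholder's inequality \cite{Bur} states that $\E\max_{t\le T}M_t^4\le A\,\E(\sum_{k<T}\Delta_k^2)^2$ for a universal $A$. So this event has probability at most
\[
4^4A\,T\sum_{k<T}\E\Delta_k^4\le\KK(dT\delta^2)^2\le\KK\eps^2\log^2(1/\eps)\le\KK\eps .
\]
Thus $\sigma\le T$ and $u_\sigma\le\eps'$ with probability at least $1-\KK\eps$.

\para{The accuracy.}
Condition \eqref{eq:noise} always holds for $\eps'=\max(1,K/c)\,\eps$. If $v(u_*)\le c$ for some $u_*>0$, it also holds for $\eps'=\eps$ when $\eps\le\eps_*:=\min(1/2,cu_*/K)$: use $v\le c$ below $u_*$ and $v\le K$ above. It remains to show that $v(u)\to0$ as $u\to0$. Along any sequence with $|\theta-\theta^*|\to0$, consider
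\[
|G|/\sqrt d\le2\,(|x|/\sqrt d)\cdot|\phi'(x_\theta)|\cdot|\phi(x_\theta)-\phi(x_{\theta^*})| .
\]
The first two factors are tight. The third tends to $0$ in probability, because $x_{\theta^*}$ is tight, $x_\theta-x_{\theta^*}\to0$ in probability, and $\phi$ is continuous. Being bounded in $L^4$, the variable $|G|/\sqrt d$ thus tends to $0$ in $L^2$, as required. If $\E_\nu xx^\top\preceq KI$ and $\|\phi'(x_\theta)\|_{L^4_\nu}\le K$, these statements remain true when $d,\nu,\theta^*$ vary along the sequence. Then $u_*$ depends only on $\phi,c,K$. \qed

\section{The \texorpdfstring{$\LPG$}{LPG} property in the symmetric case: proofs of Section \ref{sec:sym}}

\subsection{Classical facts about Gegenbauer polynomials}

Let $P_{j,d}$ be the Gegenbauer polynomial of degree $j$ for $\Sp$, with $P_{j,d}(1)=1$, and write $Q_j=P_{j,d+2}$. We use the following textbook facts \cite[Chapters 2 and 3]{AH}.
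\begin{enumerate}
\item[(F1)] If $f(\xi)=\psi(\xi_1)$ is in $L^2$, then $\E[\psi(\xi\cdot\theta)\psi(\xi\cdot\theta^*)]=\sum_j\|\Pi_jf\|^2P_{j,d}(m_\theta)$. If also $\nabla^{\mathcal S}f\in L^2$, then $\|\nabla^{\mathcal S}f\|^2=\sum_jj(j+d-2)\|\Pi_jf\|^2$.
\item[(F2)] $P'_{j+1,d}=\frac{(j+1)(j+d-1)}{d-1}\,Q_j$.
\item[(F3)] $Q_0=1$, $Q_1(m)=m$ and $(j+d)Q_{j+1}(m)=(2j+d)\,mQ_j(m)-jQ_{j-1}(m)$.
\item[(F4)] (Laplace's integral.) $Q_j(m)=\E\big(m+i\sqrt{1-m^2}\,U\big)^j$ for $|m|\le1$, where $U$ is a coordinate of a uniform unit vector of $\R^{d+1}$.
\item[(F5)] For unit vectors $y_1,\dots,y_n\in\R^{d+2}$, the matrix $(Q_j(y_k\cdot y_l))_{k,l}$ is positive semi-definite \cite{Sch}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:sym}}

\begin{lemma}\label{lem}
Let $2\sqrt{s/d}\le m\le1$. Then $Q_j(m)\ge(m/2)^{s-1}$ for $j<s$, and $Q_j(m)\ge-(2m)^{s-1}d^{-1/s}$ for $j\ge s$.
\end{lemma}

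\begin{proof}
All polynomials are evaluated at $m$. We claim that $Q_j\ge(m/2)Q_{j-1}>0$ for $1\le j\le s$, which gives the first bound. This is clear for $j=1$. If it holds for some $j<s$, then $jQ_{j-1}\le(2s/m)Q_j\le(dm/2)Q_j$. By (F3), $(j+d)Q_{j+1}\ge(2j+d/2)\,mQ_j\ge(j+d)(m/2)Q_j$, which proves the claim.

Now let $j\ge s$. The complex number in (F4) has modulus at most $\min(1,m+|U|)$. Also $\E U^{2s}\le(2s-1)!!/d^s\le(s/d)^s\le m^{2s}$. By Minkowski's inequality,
\[
|Q_j|\le\E(m+|U|)^s\le(2m)^s .
\]
Next, there are $d+2$ unit vectors in $\R^{d+2}$ with all mutual inner products equal to $m$, since $(1-m)I+m\mathbf 1\mathbf 1^\top$ is positive semi-definite. Summing the entries of the matrix in (F5), as in Delsarte's method \cite{DGS}, gives $1+(d+1)Q_j\ge0$. Hence
\[
-Q_j\le\min\{(2m)^s,\,1/d\}\le(2m)^{s-1}d^{-1/s},
\]
because a minimum is at most a weighted geometric mean.
\end{proof}

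By (F1), $L(\theta)=2F(1)-2F(m_\theta)$ with $F=\sum_j\beta_jP_{j,d}$. Put $\gamma_j=\frac{(j+1)(j+d-1)}{d-1}\beta_{j+1}\ge\beta_{j+1}$. Again by (F1),
\[
\sum_{j\ge0}\gamma_j=\frac{\E[(r^2-X_1^2)\,\phi'(X_1)^2]}{d-1}=H .
\]
Since $|Q_j|\le1$, we may differentiate termwise, and (F2) gives $F'=\sum_j\gamma_jQ_j$. For $m\ge2\sqrt{s/d}$, Lemma~\ref{lem} and the bound on $d$ yield
\[
F'(m)\ge\alpha_s(m/2)^{s-1}-H(2m)^{s-1}d^{-1/s}\ge\tfrac12\alpha_s(m/2)^{s-1}.
\]
The theorem follows from $D(\theta)=2(1-m_\theta^2)F'(m_\theta)$. \qed

\section{Two examples on the formulation of the results}

These examples justify our two departures from the printed weak recovery and symmetric theorems of \cite{BPZ}. The proofs above do not use them.

\begin{example}[The moments must be those of the true gradient]\label{ex:moment}
Take $\phi=\sin$, and let $\nu$ be the equal mixture of $\mathcal N(0,I)$ and $\mathcal N(0,\lambda^2(I-\theta^*\theta^{*\top}))$. The factor $\phi'(x_\theta)\phi(x_{\theta^*})$ vanishes on the second component, so the printed moment conditions hold uniformly in $\lambda$. Up to an additive constant, $L=-e^{-1}\sinh m-\frac14e^{-2\lambda^2(1-m^2)}$. Thus $\LPG(1,0)$ holds with $C=1/e$.

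Fix $\eps$ and run $O(d)$ steps of size $\eps/d$. With probability $1-o(1)$, each sample of the first component moves $m$ by $O(1/\sqrt d)$, and at most $3\log d$ such samples occur in a row. A sample $x=\lambda z$ of the second component has $G=\lambda\sin(2\lambda z_\theta)(z-z_\theta\theta)$. As $\lambda\to\infty$, the distance from the next iterate to $\pm(z-z_\theta\theta)/|z-z_\theta\theta|$ tends to $0$ in probability, uniformly over $|m_\theta|\le1/2$. That vector has correlation $O(\sqrt{\log(d)/d})$ with probability $1-O(d^{-2})$. For $\lambda$ large in terms of $d$, therefore, $|m_t|=O(\log(d)/\sqrt d)$ throughout the run with probability $1-o(1)$, and weak recovery fails.
\end{example}

\begin{example}[The exponent must be read from the harmonics]\label{ex:radial}
Let $\nu$ be the equal mixture of $\mathcal N(0,I)$ and $\mathcal N(0,2I)$, and let $\phi(t)=\frac2{15}t^6-3t^4+12t^2-\frac92$. For a standard normal $Z$, put $p(y)=\E\phi(\sqrt yZ)=2y^3-9y^2+12y-\frac92$. Then $p(1)=-p(2)=\frac12$, and $\E[\phi(\sqrt yZ)(Z^2-1)]=2yp'(y)$ vanishes at $y=1,2$. Hence $\E_\eta\phi=\E_\eta[t\phi]=0$ and $\E_\eta[t^2\phi]=-\frac14$, so $s^*=2$. On both components, however, $\phi$ has only the Hermite degrees $0,4,6$. Thus $D=O(m^3)$ uniformly in $d$, and $\LPG(2,2\sqrt{2/d})$ forces $C=O(1/d)$.
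\end{example}

\end{document}
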